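\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ecand}{E_{\mathcal{C}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ais}{\textsf{AIS}\xspace}
\newcommand{\spara}[1]{\vspace{2mm}\noindent\textbf{#1.}}

\begin{document}
\title{A Short Proof of the Guarantees of AIS for Link Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By recommending links, a social platform can widen the audience of a chosen group of users. In influence maximization with augmentation (IMA), one adds $k$ edges from a set $\Ecand$ of candidates, all leaving a seed set $S$, to maximize the spread of $S$ under the independent cascade model. Chen, Song and Tang (WWW 2024) propose the algorithm \ais for this problem. Their analysis combines submodularity, a theorem on greedy selection with noisy values, and a stopping-rule theorem.

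In this paper, we give a short proof of their main theorem that invokes none of these results. With its original sampling threshold, \ais is $(1-1/\e-\varepsilon)$-approximate with probability at least $1-\delta$. On a graph with $n$ nodes and $m$ edges, it can be run in expected time $O(\rho k^2(m+n)\log(n/\delta)/\varepsilon^2+k|\Ecand|)$ in the unit-cost model, where $\rho$ is the largest spread of a single node divided by the spread of $S$. The proof never shows that an estimate is accurate. It bounds the chance that a poor edge outscores a good one by summing one geometric series. The same step accounts for the reuse of samples across rounds, which the original union bound does not cover.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
How far a message travels in an online social network depends on who posts it and on who is linked to whom. Influence maximization (IM)~\cite{kempe} optimizes the first factor by choosing seed users. Influence maximization with augmentation (IMA), introduced by D'Angelo et al.~\cite{dangelo}, optimizes the second: the seeds are given, and $k$ new links leaving them may be recommended.

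Chen, Song and Tang~\cite{ais} make IMA practical on large graphs with their algorithm \ais. It draws reverse reachable (RR) sets until a prescribed number of them contain a seed, and then selects $k$ edges greedily on this one collection. Their main theorem~\cite[Theorem~5.1]{ais} gives the approximation ratio $1-1/\e-\varepsilon$ and a bound on the running time. The proof sets out to show that every spread estimated during the run has relative error $O(\varepsilon/k)$. This is delicate, because both the number of RR sets and the edge sets being evaluated depend on the samples.

We observe that accurate estimates are not needed. In each round \ais only compares scores, so it can go wrong only if a poor edge scores at least as much as a good one. RR sets that contain a seed add nothing to either score, and they cut the sample sequence into a \emph{fixed} number of independent blocks. An exponential moment of one block is a geometric series. The resulting bound is small enough to be added up over every choice that the algorithm could ever face.

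\spara{Contributions} The algorithm and the theorem are due to~\cite{ais}. Our contribution is the proof.
\begin{enumerate}
\item We derive the approximation guarantee from one elementary comparison (Lemma~\ref{lem:compare}), keeping the threshold, the selection rule and the update rule of \ais. No concentration inequality or result on submodular functions is quoted.
\item The argument needs no extra step for the random number of RR sets or for their adaptive reuse.
\item We prove the stated time bound for every budget $k$. The bound holds in expectation, and an example shows that in general it must be read this way.
\end{enumerate}

\spara{Organization} Earlier work is discussed in Section~\ref{sec:related}, and the problem and the algorithm are recalled in Section~\ref{sec:prelim}. Section~\ref{sec:tools} contains the lemmas. In Section~\ref{sec:theory} we prove the theorem and compare the two proofs, and Section~\ref{sec:conclusion} sums up.

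\section{Related Work}\label{sec:related}
\subsection{Influence Maximization}
Kempe et al.~\cite{kempe} describe the independent cascade model by live edges and apply the greedy analysis of Nemhauser et al.~\cite{nemhauser} to IM. Borgs et al.~\cite{borgs} introduce RR sets, and Tang et al.~\cite{tim,imm} reduce the number of them that is needed. These analyses take a union bound over all solutions of size $k$. Chen~\cite{issue} shows that care is required when the number of samples is itself random. Guo et al.~\cite{subsim} speed up sampling with geometric jumps. Recently, Seddighin~\cite{seddighin} and Zhang~\cite{zhang} remove the factor $k$ from the running time for IM.

From this line of work we borrow the live-edge view, the greedy recurrence, the union bound over all solutions, the cost calculation for an RR set~\cite{borgs,tim}, and the geometric jumps. Controlling marginal gains in place of function values is also a known way to analyze sampled greedy algorithms; see, e.g., Schwartzman~\cite{schwartzman}. Lemma~\ref{lem:compare} applies Chernoff's exponential-moment method~\cite{chernoff} to the classical splitting of a trial sequence at its successes (cf.~\cite{janson}).

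\subsection{Diffusion-Aware Link Manipulation}
D'Angelo et al.~\cite{dangelo} prove that the IMA objective is submodular under the independent cascade model, and Cor\`o et al.~\cite{coro} treat the linear threshold model. The work closest to ours is that of Chen et al.~\cite{ais}, who bring RR sets to IMA. Their sample size comes from a stopping rule of Zhu et al.~\cite{zhu}, of the kind studied by Dagum et al.~\cite{dagum}. Later, Chen and Tang design a different and faster algorithm for IMA~\cite{scalim}, and study seeds whose activation is uncertain~\cite{uncertain}. Our subject is \ais itself, for which we know of no analysis other than the one in~\cite{ais}.

\section{Preliminaries}\label{sec:prelim}
This section fixes the model and restates the algorithm. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{|l|l|}
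\hline
Symbol & Meaning\\ \hline
$S$, $\Ecand$, $k$ & Seeds, candidate edges, budget\\ \hline
$\sigma(A,S)$ & Spread of $S$ once the edges $A$ are added\\ \hline
$f(A)$, $f^*$ & $\sigma(A,S)/n$ and its optimal value\\ \hline
$q$ & $f(\emptyset)=\sigma(S)/n$\\ \hline
$T$ & Required number of RR sets that meet $S$\\ \hline
$N$ & Number of RR sets drawn (random)\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Definition}\label{sec:problem}
Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. We are given a nonempty seed set $S\subseteq V$ and a set of candidates $\Ecand\subseteq(S\times V)\setminus E$. Every edge $e\in E\cup\Ecand$ carries a probability $p_e\in[0,1]$.

In the independent cascade (IC) model, the seeds start active, and each newly active node tries each outgoing edge $e$ once, succeeding with probability $p_e$. Flipping all coins in advance gives the usual equivalent description~\cite{kempe}: each edge $e$ is independently \emph{live} with probability $p_e$, and the active nodes are those reachable from the seeds along live edges. We write $\sigma(U)$ for the expected number of nodes so reachable from $U\subseteq V$ in $G$. For $A\subseteq\Ecand$, we write $\sigma(A,S)$ for the expected number reachable from $S$ in $(V,E\cup A)$.

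\begin{definition}[IMA~\cite{dangelo}]
Given a budget $1\le k\le|\Ecand|$, maximize $\sigma(A,S)$ over all $A\subseteq\Ecand$ with $|A|\le k$.
\end{definition}

Let $A^*$ be an optimal solution. Put $f(A)=\sigma(A,S)/n$, $f^*=f(A^*)$ and $q=f(\emptyset)$. Adding edges destroys no path, so $f(A)\ge q>0$ for every $A$.

Time is measured in the unit-cost model: arithmetic, logarithms, rounding and uniform random draws take constant time. The graph is given by in-adjacency lists with the seeds flagged. Tables indexed by nodes are initialized on first use~\cite[Exercise~2.12]{ahu}; initializing them in advance would add $O(n)$ time.

\subsection{Reverse Influence Sampling}
A \emph{sample} $\omega$ consists of a uniformly random root $r\in V$ and an independent status, live or not, for every edge of $E\cup\Ecand$. Its \emph{RR set}~\cite{borgs} $R=R(\omega)$ is the set of nodes that reach $r$ along live edges of $E$. The statuses of the candidates do not affect $R$ and are included only for the analysis.

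We call $\omega$ a \emph{hit} if $R\cap S\ne\emptyset$. Since the root is uniform,
\begin{equation}\label{eq:rr}
\Pr[\omega\text{ is a hit}]=q,\qquad \Pr[v\in R]=\sigma(\{v\})/n .
\end{equation}

\subsection{The \ais Algorithm}
Algorithm~\ref{alg:ais} restates~\cite[Algorithm~2]{ais}. Ties are broken arbitrarily. The content of an RR set that meets $S$ is never used, so its generation may be cut short at the first seed, as in~\cite{ais}.

\begin{algorithm}[t]
\caption{\ais~\cite{ais}, with parameters $\varepsilon,\delta\in(0,1)$}\label{alg:ais}
\begin{algorithmic}[1]
\State $\lambda\gets\frac{\varepsilon}{2k+\varepsilon}$;\quad $T\gets\big\lceil 2(1+\lambda)(1+\frac{\lambda}{3})\lambda^{-2}\ln\frac{2k|\Ecand|}{\delta}\big\rceil$;
\State Draw independent RR sets until $T$ of them meet $S$, and mark those $T$ sets;\label{line:sample}
\State Maintain $\Delta(v)$, the number of unmarked sets containing $v$;
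\State $A\gets\emptyset$;
\For{$i\gets1$ to $k$}
\State Add to $A$ an edge $e=\langle u,v\rangle\in\Ecand\setminus A$ with the largest \emph{score} $p_e\Delta(v)$;\label{line:select}
\State Mark each unmarked set containing $v$, independently with probability $p_e$;\label{line:update}
\EndFor
\State \Return $A$;
\end{algorithmic}
\end{algorithm}

We use only two facts about the threshold. Both follow from $2k/\varepsilon\le1/\lambda\le3k/\varepsilon$ and $k\le|\Ecand|\le n^2$:
\begin{equation}\label{eq:T}
T\ge\frac{k^2}{\varepsilon^2}\log_2\frac{2|\Ecand|}{\delta},
\qquad
T=O\Big(\frac{k^2}{\varepsilon^2}\log\frac n\delta\Big).
\end{equation}

\section{A Direct View of Edge Selection}\label{sec:tools}
We first write each score as a sum over samples and then compare two such sums. The last subsection concerns only the running time.

\subsection{Scores as Sums over Samples}
Say that $A\subseteq\Ecand$ \emph{covers} $\omega$ if $\omega$ is a hit or some live edge of $A$ ends in $R$. This happens exactly when $S$ reaches the root along live edges of $E\cup A$. Indeed, every candidate starts in $S$, so on a shortest such path only the first edge can be a candidate. Hence $\Pr[A\text{ covers }\omega]=f(A)$.

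For $e=\langle u,v\rangle\in\Ecand\setminus A$, define
\[
X_{A,e}(\omega)=p_e\cdot\mathbb{I}[\,v\in R\text{ and }A\text{ does not cover }\omega\,].
\]
The next lemma rederives the unbiasedness of the estimator of~\cite{ais} and the usual greedy inequality~\cite{nemhauser}.

\begin{lemma}\label{lem:gain}
Let $A\subseteq\Ecand$ with $|A|<k$. Then
\[
\Ex X_{A,e}=f(A\cup\{e\})-f(A)\quad\text{for all }e\in\Ecand\setminus A,
\]
and some $e'\in\Ecand\setminus A$ has $\Ex X_{A,e'}\ge(f^*-f(A))/k$.
\end{lemma}
\begin{proof}
A sample is covered by $A\cup\{e\}$ but not by $A$ exactly when the indicator in $X_{A,e}$ equals $1$ and $e$ is live. These two events are independent, which gives the identity. A sample covered by $A^*$ but not by $A$ is covered by $A\cup\{e\}$ for some $e\in A^*\setminus A$. Therefore
\[
f^*-f(A)\le\sum_{e\in A^*\setminus A}\Ex X_{A,e}\le k\max_{e\in\Ecand\setminus A}\Ex X_{A,e}.\qedhere
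\]
\end{proof}

Now run \ais on the RR sets of independent samples $\omega_1,\omega_2,\dots$, and let $N$ be the index of the $T$-th hit. When Line~\ref{line:update} needs a coin for the edge $e$ and the $j$-th set, use the status of $e$ in $\omega_j$. These statuses are independent of each other and of all RR sets. None is read twice, because no edge is selected twice. The run therefore has the correct distribution.

In a round that starts with solution $A$, the $j$-th set is marked exactly when $A$ covers $\omega_j$. Thus
\begin{equation}\label{eq:score}
\text{the score of $e$ equals }\sum_{j=1}^N X_{A,e}(\omega_j).
\end{equation}
This sum is defined for every pair $(A,e)$, whether or not the run ever reaches $A$.

\subsection{Comparing Two Scores}
\begin{lemma}\label{lem:compare}
Let $X$ and $Y$ be fixed functions of a sample that take values in $[0,1]$ and vanish on hits. If $\Ex X\le(1-\varepsilon)\Ex Y-\varepsilon q/k$, then
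\[
\Pr\Big[\sum_{j=1}^N X(\omega_j)\ge\sum_{j=1}^N Y(\omega_j)\Big]\le\Big(1+\frac{\varepsilon^2}{k}\Big)^{-T}.
\]
\end{lemma}
\begin{proof}
Let $W=(1-\varepsilon)^{Y-X}$, so that the event in question is $\prod_{j\le N}W(\omega_j)\ge1$. By convexity, $z^t\le1+(z-1)t$ for $z>0$ and $t\in[0,1]$. Hence
\[
W\le(1-\varepsilon Y)\Big(1+\frac{\varepsilon X}{1-\varepsilon}\Big)
\le1-\frac{\varepsilon}{1-\varepsilon}\big((1-\varepsilon)Y-X\big),
\]
and $\Ex W\le1-\varepsilon^2q/k$. Since $W=1$ on hits,
\[
a:=\Ex\big[W\cdot\mathbb{I}[\text{not a hit}]\big]=\Ex W-q\le1-q(1+\varepsilon^2/k).
\]
Cut $\omega_1,\dots,\omega_N$ after each hit. This gives $T$ independent blocks, each made of some number $\ell\ge0$ of non-hits followed by a hit. The product of $W$ over one block has expectation
\begin{equation}\label{eq:block}
\sum_{\ell\ge0}a^\ell q=\frac{q}{1-a},
\end{equation}
which is at most $(1+\varepsilon^2/k)^{-1}$. Multiply over the $T$ blocks and apply Markov's inequality.
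\end{proof}

\subsection{Updating the RR Sets}\label{sec:update}
The pseudocode in~\cite{ais} writes Line~\ref{line:update} as a loop over all RR sets, while the time analysis there counts only the changes to $\Delta$. The following implementation justifies that count. It leaves the distribution of the run unchanged.

\begin{lemma}\label{lem:update}
If the sets drawn in Line~\ref{line:sample} have total size $M$, the remaining lines can be executed in $O(M+k|\Ecand|)$ time.
\end{lemma}
\begin{proof}
Line~\ref{line:select} costs $O(|\Ecand|)$ per round. Each set is marked at most once, so computing and maintaining $\Delta$ costs $O(M)$.

For each node $v$, store the initially unmarked sets containing $v$ in an array. In Line~\ref{line:update}, pick each entry of this array independently with probability $p_e$, jumping from one picked entry to the next as in~\cite{subsim}. A jump has length $\lceil\ln U/\ln(1-p_e)\rceil$ with $U$ uniform in $(0,1)$; the cases $p_e\in\{0,1\}$ are trivial. Mark the picked sets that are still unmarked. Then delete the picked entries from right to left, overwriting each with the current last entry. A round costs $O(1)$ plus $O(1)$ per deleted entry, so all rounds together cost $O(k+M)$.
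\end{proof}

\section{Theoretical Analysis}\label{sec:theory}
We now prove the theorem of Chen et al.\ and then set the two proofs side by side.

\subsection{Analysis of \ais}
\begin{theorem}[{\cite[Theorem~5.1]{ais}}]\label{thm:main}
For every IMA instance under the IC model and all $\varepsilon,\delta\in(0,1)$, the output $A$ of Algorithm~\ref{alg:ais} satisfies
\[
\Pr\big[\sigma(A,S)\ge(1-1/\e-\varepsilon)\,\sigma(A^*,S)\big]\ge1-\delta .
\]
In the model of Section~\ref{sec:problem}, with updates performed as in Section~\ref{sec:update}, the expected running time is
\[
O\Big(\frac{k^2(m+n)\log(n/\delta)\,\sigma(\{v^\circ\})}{\varepsilon^2\,\sigma(S)}+k|\Ecand|\Big),
\]
where $v^\circ$ maximizes $\sigma(\{v\})$ over $v\in V$.
\end{theorem}
We take the two claims in turn.

\spara{Approximation Guarantee}
Let $\tau=(1-\varepsilon)f^*$. Call a pair $(A,e)$ with $|A|<k$ and $e\in\Ecand\setminus A$ \emph{bad} if
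\[
f(A\cup\{e\})-f(A)<\frac{\tau-f(A)}{k}.
\]
This notion does not depend on the samples. Fix a bad pair and take $e'$ from Lemma~\ref{lem:gain}. Since $f(A)\ge q$,
\[
\Ex X_{A,e}<\frac{(1-\varepsilon)(f^*-f(A))-\varepsilon f(A)}{k}
\le(1-\varepsilon)\Ex X_{A,e'}-\frac{\varepsilon q}{k}.
\]
If \ais reaches $A$ and selects $e$, then $e$ scores at least as much as $e'$. By~\eqref{eq:score} and Lemma~\ref{lem:compare}, applied to $X_{A,e}$ and $X_{A,e'}$, this has probability at most
\[
\Big(1+\frac{\varepsilon^2}{k}\Big)^{-T}\le2^{-\varepsilon^2T/k}\le\Big(\frac{\delta}{2|\Ecand|}\Big)^k .
\]
Here we used $1+x\ge2^x$ for $x\in[0,1]$, and then~\eqref{eq:T}.

There are at most $|\Ecand|^k$ pairs, because $(A,e)$ can be encoded by listing $e$, then the edges of $A$, then copies of $e$ up to length $k$. So with probability at least $1-\delta/2$, no round uses a bad pair. In that case the successive solutions $A_0=\emptyset,A_1,\dots,A_k$ satisfy
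\[
\tau-f(A_i)\le(1-1/k)\big(\tau-f(A_{i-1})\big).
\]
It follows that $\tau-f(A_k)\le(1-1/k)^k\tau\le\tau/\e$, and therefore
\[
f(A_k)\ge(1-1/\e)(1-\varepsilon)f^*\ge(1-1/\e-\varepsilon)f^* .
\]

\spara{Time Complexity}
Let $w(\omega)=\sum_{v\in R}(1+d_v)$, where $d_v$ is the in-degree of $v$ in $G$. A reverse search produces $R$ in $O(w(\omega))$ time, and $|R|\le w(\omega)$. By Lemma~\ref{lem:update}, the whole run takes $O\big(\sum_{j\le N}w(\omega_j)+k|\Ecand|\big)$ time.

By~\eqref{eq:rr}, we have $\Ex w\le(m+n)\sigma(\{v^\circ\})/n$ and $\Ex N=T/q$. The event $N\ge j$ depends only on $\omega_1,\dots,\omega_{j-1}$. Hence, as in Wald's identity,
\[
\Ex\sum_{j=1}^N w(\omega_j)=\sum_{j\ge1}\Pr[N\ge j]\,\Ex w
\le\frac{T(m+n)\,\sigma(\{v^\circ\})}{\sigma(S)} .
\]
The upper bound on $T$ in~\eqref{eq:T} finishes the proof of Theorem~\ref{thm:main}.\qed

\spara{Remark}
The statement in~\cite{ais} omits the word ``expected'', but the cost per RR set that it takes from~\cite{tim} is an expectation. In general, the time bound does not hold with probability $1-\delta$. Take $n/2$ isolated seeds, and let the other nodes form a star whose edges point to the center and have probability $1$. For $k=|\Ecand|=1$, $\varepsilon=1/2$ and $\delta=1/(2n)$, the bound is $O(\log n)$. Yet with probability $1/n>\delta$, the first RR set has $n/2$ nodes.

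Chen et al.\ also state the bound $O(k^2(m+n)\log(n/\delta)/\varepsilon^2+k|\Ecand|)$ for the case $\sigma(\{v^\circ\})\le\sigma(S)$. This one holds with high probability as well. Let $Z=w/(m+n)$ on non-hits and $Z=0$ on hits, so that $Z\in[0,1]$ and $\Ex Z\le q$. For $W=(3/2)^Z\le1+Z/2$ we get $a\le1-q/2$, so the block expectation~\eqref{eq:block} is at most $2$. By Markov's inequality and~\eqref{eq:T},
\[
\Pr\Big[\sum_{j\le N}Z(\omega_j)\ge4T\Big]\le2^T(2/3)^{4T}\le2^{-T}\le\delta/2 .
\]
Outside this event, adding the $T$ hits gives $\sum_{j\le N}w(\omega_j)\le5T(m+n)$. So in this case the time bound and the approximation guarantee hold together with probability at least $1-\delta$.

\subsection{Comparison with the Original Analysis}
The approximation proof in~\cite{ais} first shows that the estimator is unbiased and that the update is correct. It then uses three outside results: the submodularity of the objective~\cite{dangelo}, the guarantee of greedy selection under relative error $\lambda$~\cite{book}, and a two-sided stopping-rule theorem~\cite{zhu}. In our proof, the first is replaced by one line of Lemma~\ref{lem:gain}, the second by the noiseless recurrence with target $\tau$, and the third by Lemma~\ref{lem:compare}.

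Two further steps of the original argument disappear, and each would need more justification than it receives there. First, the stopping-rule theorem concerns $\sigma(S)$, whose counter triggers the stop. Its conclusion is carried over to the other spreads by an appeal to the law of large numbers. We never divide by $N$, so we need no such transfer.

Second, the union bound in~\cite{ais} counts only the $k|\Ecand|$ estimates made during the run. These involve sets $A$ chosen from the same samples, whereas the tail bound is for a set fixed in advance. A union bound for accuracy $\lambda$ over all pairs $(A,e)$ would call for a threshold up to $k$ times larger. Lemma~\ref{lem:compare} avoids this loss because its exponent has order $\varepsilon^2T/k$, compared with $\lambda^2T=\Theta(\varepsilon^2T/k^2)$ for a relative-error estimate.

The standard argument for IM~\cite{borgs,tim,zhang} does not apply directly either. It needs the algorithm to be exactly greedy for an empirical coverage function, and \ais commits to an edge before flipping the coins that decide what the edge covers.

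\section{Conclusion}\label{sec:conclusion}
We have reproved the approximation guarantee and the expected running time of \ais for IMA under the IC model, with the original sampling threshold. The approximation proof consists of a coupling, a geometric series, a union bound and the greedy recurrence. Lemma~\ref{lem:compare} uses nothing about graphs, so it may also be useful for other greedy algorithms that sample until a fixed starting solution has covered a given number of samples.

\end{document}
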